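\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Wass}{\mathbb{W}_2}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Marginal Stability of Thresholded Quenches and Convex Query Algorithms in the Sherrington--Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
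\maketitle

\begin{abstract}
\noindent The principle of marginal stability predicts that a zero temperature quench of the Sherrington--Kirkpatrick spin glass ends in a state with a linear pseudogap: the fraction of spins with stability below $\gamma$ is of order $\gamma^2$. We prove this up to a factor $\log(1/\gamma)$, for Gaussian couplings and for Glauber, sequential and greedy dynamics run to termination, provided that flips must gain more than a threshold $N^{-1+\eps}$. This threshold can be polynomially smaller than a single coupling. The estimate holds down to polynomially small $\gamma$, and at every point of the hysteresis loop. With no threshold, it holds unless the dynamics makes more than $N^{2-\eps}$ flips.

These results follow from a theorem on algorithms that access the disorder through queries with convex answer sets, with $e^{o(N)}$ possible answers per query and $o(N^2)$ bits in total. Such algorithms need not be stable, and they include local search over neighborhoods of size $e^{o(N)}$ with a suitable vanishing threshold. The local optima they find have neither a gap nor an excess of soft spins.
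\end{abstract}

\section{Introduction}

A rapidly cooled glass stops in one of exponentially many local optima, and a basic problem is to say which ones. The principle of \emph{marginal stability} \cite{MW} asserts that the dynamics selects states which are only barely stable. In the Sherrington--Kirkpatrick (SK) model this is a quantitative prediction. Define the stability of a spin as half the energy lost by flipping it. Then the density of stabilities in the final state should vanish linearly at zero, so that a fraction of order $\gamma^2$ of them lie below $\gamma$. This \emph{linear pseudogap} is seen in simulations of quenches \cite{EBBM,EBKZ} and along the hysteresis loop \cite{PZZ}, and it has several heuristic derivations \cite{PP,EBBM,Hor,MW}.

The landscape does not force this behavior. First moment calculations give a typical local optimum a positive density at zero (see \cite{EBBM}), and there are also local optima with a true gap \cite{MSS,DGZ}. Behrens, Arpino, Kivva and Zdeborov\'a \cite{BAKZ} proposed that the selection of marginal states is explained by computational hardness. Huang and Sellke \cite{HS} gave rigorous evidence for this. They showed that for each $\gamma>0$ there is $\delta>0$ such that Lipschitz algorithms and polynomials of degree $o(N)$ leave at least $\delta N$ stabilities below $\gamma$. Their theorem does not identify the exponent, and it does not exclude the much more numerous optima with too many soft spins. It also does not apply to the final state of a quench, which is not known to be a stable function of the disorder.

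We address all three points. We determine the pseudogap exponent, from both sides, for a class of algorithms defined without any stability assumption. The class contains the standard zero temperature dynamics run to termination, once flips of extremely small gain are rejected.

\subsection{Model and Main Results}

Let $W$ be an $N\times N$ GOE matrix: it is symmetric, with independent entries $W_{ij}\sim\mathcal N(0,1/N)$ for $i<j$ and $W_{ii}\sim\mathcal N(0,2/N)$. The SK Hamiltonian with external field $b\in\R$ is
\[
H_N(\sigma)=\tfrac12\la\sigma,W\sigma\ra+b\sum_{i=1}^N\sigma_i,\qquad\sigma\in\Sigma_N=\{-1,1\}^N.
\]
The dynamics will increase $H_N$. Flipping spin $i$ lowers $H_N$ by $2\lambda_i(\sigma)$, where
\[
\lambda_i(\sigma)=\sigma_i\Big(b+\sum_{j\ne i}W_{ij}\sigma_j\Big)
\]
is its \emph{stability}. We study the distribution function
\[
F_\sigma(y)=\frac1N\,\big|\{i:\lambda_i(\sigma)\le y\}\big|.
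\]

\begin{definition}
Let $\tau\ge0$. A spin is \emph{eligible} if flipping it raises $H_N$ by more than $\tau$. A \textbf{$\tau$-quench} flips one eligible spin at a time until none remains. It chooses a uniformly random eligible spin (Glauber dynamics), the next one in cyclic order (sequential dynamics), or the one with the largest gain (greedy dynamics).

Given deterministic fields $b_1,\dots,b_m$ and an initial state $\sigma^{(0)}$ independent of $W$, let $\sigma^{(j)}$ be the final state of a $\tau$-quench in field $b_j$ started from $\sigma^{(j-1)}$.
\end{definition}

The case $m=1$ is an ordinary quench. A fine grid of fields running from $b_0$ to $-b_0$ and back gives the hysteresis loop.

\begin{theorem}\label{thm:quench}
For every $b_0\ge0$ there are $c,C,\gamma_0>0$ such that the following holds for every $\eps\in(0,1/2)$ and all sufficiently large $N$. Let $m\le N^{100}$, and let $b_1,\dots,b_m\in[-b_0,b_0]$ satisfy $\sum_j|b_{j+1}-b_j|\le4b_0$. Use any of the three dynamics, with threshold
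\[
N^{-1+\eps}\le\tau\le N^{-\eps}.
\]
Then with probability at least $1-e^{-\sqrt N}$, every $\sigma=\sigma^{(j)}$ with $1\le j\le m$ satisfies, in its field $b_j$,
\begin{equation}\label{eq:pseudogap}
\frac{c\,\gamma^2}{\log(1/\gamma)}\le F_\sigma(\gamma)\le C\gamma^2\log(1/\gamma)
\end{equation}
for all $\gamma\in[N^{-\eps/100},\gamma_0]$.

If instead $\tau=0$, then with probability at least $1-e^{-\sqrt N}$, either the same conclusion holds or the dynamics makes more than $N^{2-\eps}$ flips in total.
\end{theorem}

In particular $F_\sigma(\gamma)=\gamma^{2+o(1)}$ as $\gamma\to0$ in this range, which is the predicted exponent. A single coupling has size $N^{-1/2}$, so the threshold may lie far below the smallest natural energy scale of the model.

Theorem~\ref{thm:quench} uses only one feature of the dynamics: the set of disorder matrices that produce a given trajectory is convex.

\begin{definition}
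Let $\Delta\ge2$. A \textbf{$(T,\Delta)$ convex query algorithm} is a rooted tree of depth $T$ whose nodes are convex Borel sets of symmetric matrices. The root is the whole space, each internal node is partitioned by its at most $\Delta$ children, and each leaf is labeled by a point of $\Sigma_N$. The output is the label of the leaf containing $W$. The tree may depend on a random seed independent of $W$.
\end{definition}

For example, given a list of affine functions of $W$, one query can ask which of them is largest, or which is the first to be positive. No restriction is placed on the computation that chooses the queries or the output.

\begin{theorem}\label{thm:main}
For every $b_0\ge0$ there are $c,C,\gamma_0>0$ such that the following holds. Let $|b|\le b_0$ and $N^{-1/100}\le\gamma\le\gamma_0$. Let $\sigma$ be the output of a $(T,\Delta)$ convex query algorithm with
\[
\log\Delta\le\gamma^{60}N,\qquad T\log\Delta\le\gamma^{60}N^2.
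\]
Then with probability at least $1-e^{-\gamma^{30}N}$:
\begin{enumerate}[label=(\Roman*)]
\item\label{it:lower} $F_\sigma(\gamma)\ge c\,\gamma^2/\log(1/\gamma)$.
\item\label{it:upper} $F_\sigma(\gamma)\le C\gamma^2\log(1/\gamma)+CF_\sigma(-\gamma)$.
\end{enumerate}
\end{theorem}

Part~\ref{it:lower} excludes gapped states. The last term in part~\ref{it:upper} vanishes at a local optimum, so every local optimum found in this way satisfies \eqref{eq:pseudogap}. Since one query can scan $e^{o(N)}$ candidates, the theorem also applies to algorithms with nearly exponential running time.

\begin{corollary}\label{cor:kflip}
Let $|b|\le b_0$ and $1\le k=o(N)$, and let $\tau\to0$ with $\tau N/(k\log(eN/k))\to\infty$. Consider local search from a state independent of $W$, whose moves flip at most $k$ spins and gain more than $\tau$. At each step it takes the best such move, or the first one in an order determined by the past moves. Then for each fixed $\gamma\le\gamma_0$, its final state satisfies \eqref{eq:pseudogap} with probability $1-e^{-\Omega(N)}$.
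\end{corollary}

\subsection{Discussion and Earlier Work}

The closest earlier result is \cite{HS}. The two classes of algorithms are different, and we do not claim that our theorem implies theirs. They interpret their degree bound as evidence that finding gapped states takes exponential time. Corollary~\ref{cor:kflip} confirms this for one natural family of subexponential algorithms. Theorem~\ref{thm:main} also covers $\gamma^{60}N^2$ updates of Glauber dynamics at any temperature, since each update is one binary query.

The classical argument for the upper bound in \eqref{eq:pseudogap} assumes stability against flipping several spins at once \cite{PP,MW}. Single flip dynamics does not enforce this. We know of no earlier proof of either inequality for the final state of a quench.

Query lower bounds for Gaussian matrices, such as \cite{SER}, usually rely on the posterior staying Gaussian under linear measurements. A quench does not fit this model directly. Between two flips it may inspect every spin, so it can evaluate more linear functions of $W$ than $W$ has entries. Almost all of these inspections only confirm an inequality. Convex queries charge for the answer rather than for the inspections, and the price is a posterior that is merely log-concave.

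The order $N^2$ in Theorem~\ref{thm:main} is optimal for fixed small $\gamma$ and $b=0$. With $O(N^2)$ binary queries one can round every entry and learn $W$ to any constant accuracy in operator norm. Exhaustive search then finds the gapped states of \cite{MSS,DGZ}, up to an arbitrarily small fraction of spins. We have not optimized the exponents $30$, $60$ and $100$.

Our results have three limitations. The couplings must be Gaussian. We do not remove the logarithms in \eqref{eq:pseudogap}. Finally, the case $\tau=0$ is only a dichotomy. Simulations indicate that Glauber and greedy quenches stop after $O(N)$ flips \cite{EBKZ}, but the rigorous bounds we know of are polynomials of degree larger than two \cite{ABPW,BCC}.

\subsection{Proof Ideas}

Both proofs compare $W$ with a slightly noisy copy $G$. Convexity implies that the log-likelihood of a transcript, as a function of $G$, has a bounded Hessian. Its gradient $S$ has small Frobenius norm because the transcript has $o(N^2)$ bits. So $S$ is approximately of low rank, and it records the few directions in which the algorithm has learned the disorder.

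\paragraph{No gap.}
As in \cite{HS}, we start from the fact that gapped states form small isolated clusters. We do not follow them along a path of correlated Hamiltonians. Instead we follow the conditional probability of the output's cluster, given $G$ and the answers so far. It starts exponentially small and ends large, so at some time it is close to $e^{-\theta N}$ for a small $\theta$ of our choice. At that time exponentially many clusters are comparably likely. By the pigeonhole principle, two of them contain points $x,y$ with $S(x-y)\approx0$. Gaussian integration by parts then shows that $\la x-y,G(x-y)\ra$ is small, while the gap forces it to be large. To make the integration by parts possible, we represent each cluster by a sample from a local Gibbs measure. The bottleneck estimate behind this step is the one used for slow mixing in \cite{Sel}.

\paragraph{No excess of soft spins.}
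Each node of the tree has a low-dimensional subspace of learned directions. Consider the last node at which the eventual output $\sigma$ is at distance at least $\gamma\sqrt N$ from this subspace. At that node the stabilities of $\sigma$ still contain nearly independent Gaussian noise of size $\gamma$. On the other hand $\sigma$ is close to the subspace of a child, which leaves only $e^{O(\gamma^2\log(1/\gamma)N)}$ candidates. This is too few to keep the noise from pushing many soft spins below zero. The union bound needs a concentration estimate for conditional laws of a log-concave measure. We prove it by adapting the Pr\'ekopa--Leindler argument of \cite{Mau,BL}.

\subsection{Notations and Preliminaries}

Symmetric matrices carry the Frobenius inner product. The GOE density is proportional to $e^{-N\|M\|_F^2/4}$. Hence for a GOE matrix $G$, a symmetric matrix $A$, and a smooth bounded $w$ with bounded directional derivative $\partial_Aw$,
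\begin{equation}\label{eq:ibp}
\E[\la A,G\ra\,w(G)]=\tfrac2N\,\E[\partial_Aw(G)].
\end{equation}
Let $d(x,y)$ be the fraction of coordinates where $x,y\in\Sigma_N$ differ. The closed ball $B(x,s)$ for this metric has at most $(e/s)^{sN}$ points. The vector $x_I$ agrees with $x$ on $I\subseteq[N]$ and is zero elsewhere, and $\one=(1,\dots,1)$. For a symmetric matrix $M$ put
\[
H(x;M)=\tfrac12\la x,Mx\ra+b\la\one,x\ra,\qquad h_i(x;M)=x_i\big((Mx)_i+b\big).
\]
Thus $\lambda_i(x)=h_i(x;W)-W_{ii}$. If $x$ is obtained from $\sigma$ by flipping the set $J$, then
\begin{equation}\label{eq:flip}
H(\sigma;M)-H(x;M)=2\sum_{i\in J}h_i(\sigma;M)-2\la\sigma_J,M\sigma_J\ra.
\end{equation}

We use the following standard facts \cite{Led,Vil,Ver}. Here $\Gamma$ is a standard Gaussian measure and $\Wass$ is the quadratic Wasserstein distance.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:conc} Let $\nu\propto e^{-\psi}\Gamma$ with $\psi$ smooth and convex, and let $f$ be $1$-Lipschitz. Then $\mathrm{Var}_\nu f\le1$ and $\nu(|f-\int f\,d\nu|>s)\le2e^{-s^2/2}$.
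\item\label{f:tal} (Talagrand, Gross.) For such $\nu$, we have $\Wass(\nu,\Gamma)^2\le2\KL(\nu|\Gamma)\le\int\|\nabla\psi\|^2d\nu$.
\item\label{f:mc} (McCann.) If $(Z_0,Z_1)$ is an optimal coupling of $\nu_0,\nu_1$, then the law $\nu_{1/2}$ of $(Z_0+Z_1)/2$ satisfies $\KL(\nu_{1/2}|\Gamma)\le\frac12\KL(\nu_0|\Gamma)+\frac12\KL(\nu_1|\Gamma)-\frac18\Wass(\nu_0,\nu_1)^2$.
\item\label{f:pl} (Pr\'ekopa--Leindler.) If $f_0,f_1,f\ge0$ and $f(\frac{x+y}2)^2\ge f_0(x)f_1(y)$ for all $x,y$, then $(\int f)^2\ge\int f_0\int f_1$. In particular, marginals of log-concave functions are log-concave.
\item\label{f:sud} (Sudakov.) If $z_1,\dots,z_n$ are $s$-separated, then $s\sqrt{\log n}\le C\int\max_j\la\xi,z_j\ra\,\Gamma(d\xi)$ for an absolute constant $C$.
\end{enumerate}

\paragraph{Standing assumptions.}
In the rest of this section and in Sections~\ref{sec:lower} and~\ref{sec:upper}, we assume
\begin{equation}\label{eq:standing}
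N^{-1/99}\le\gamma\le\gamma_0,\qquad\kappa=\gamma^{59},\qquad\log\Delta\le\kappa N,\qquad T\log\Delta\le\kappa N^2.
\end{equation}
These are slightly weaker than the hypotheses of Theorem~\ref{thm:main}. We take $\gamma_0$ sufficiently small in terms of $b_0$, which also forces $N$ to be large. Note that $T\le N^2$ and $\kappa N\ge N^{0.4}$, so polynomial factors in $N$ are negligible in all our exponential bounds.

By conditioning on the seed, we may assume the tree is deterministic. By the symmetry $(b,\sigma)\mapsto(-b,-\sigma)$, we may assume $b\ge0$. We discard nodes of measure zero. Write $K_0\supseteq K_1\supseteq\dots\supseteq K_T$ for the nodes containing $W$, and $\sigma(W)$ for the output.

\subsection{Smoothness of the Likelihood}

Set $\rho=\gamma^4$ and $L=\rho^{-2}=\gamma^{-8}$. We realize the disorder as
\[
W=\sqrt{1-\rho^2}\,G+\rho\,G'
\]
for independent GOE matrices $G,G'$. A GOE matrix has operator norm at most $3$ with probability $1-e^{-\Omega(N)}$. So with probability at least $1-e^{-\gamma^9N}$,
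\begin{equation}\label{eq:close}
\|W-G\|_\op\le6\rho\qquad\text{and}\qquad\max_i|W_{ii}|\le\rho.
\end{equation}
For a Borel set $E$ of positive measure, define the smooth functions
\[
\ell_E(G)=\P[W\in E\mid G],\qquad\psi_E=-\tfrac2N\log\ell_E\ge0,\qquad S_E=\nabla\psi_E.
\]
Note that $S_E(G)$ is a symmetric matrix. The next lemma is the only place where we use the convexity of the nodes.

\begin{lemma}\label{lem:smooth}
Let $K$ be a node. Then $\psi_K$ is convex, $S_K$ is $L$-Lipschitz in Frobenius norm, and $\|S_K\|_F^2\le2L\psi_K$. Moreover, for every Borel $E\subseteq K$ of positive measure, $f=\psi_E-\psi_K$ satisfies $\|\nabla f\|_F^2\le2Lf$.
\end{lemma}

\begin{proof}
With $a=\sqrt{1-\rho^2}$, the function $\ell_E(G)$ is a constant multiple of $\int_E\exp(-N\|M-aG\|_F^2/4\rho^2)\,dM$. Thus $\log\ell_E(G)+Na^2\|G\|_F^2/4\rho^2$ is a log-Laplace transform and is convex. This gives $\nabla^2\psi_E\preceq L$ for every $E$. Since $K$ is convex, \ref{f:pl} gives $\nabla^2\psi_K\succeq0$, so $S_K$ is $L$-Lipschitz.

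It follows that $f\ge0$ and $\nabla^2f\preceq L$. Therefore
\[
0\le f\big(G-\nabla f(G)/L\big)\le f(G)-\|\nabla f(G)\|_F^2/2L.
\]
The same argument applies to $\psi_K$.
\end{proof}

\section{Convex Queries Do Not Find Gapped States}\label{sec:lower}

In this section we prove Theorem~\ref{thm:main}\ref{it:lower}. Let $c_*>0$ be a sufficiently small constant depending on $b_0$, and set
\[
r=\frac{c_*\gamma^2}{\log(1/\gamma)},\qquad\beta=\frac{5\log(1/r)}\gamma,\qquad\theta=\gamma^{25}.
\]
For small $\gamma_0$ we have $r\ge\gamma^{2.5}$ and $r\log(1/r)\le3c_*\gamma^2$. In particular $\beta r\le15c_*\gamma$. We measure the failure of a gap by
\[
V(x;M)=\frac1N\sum_{i=1}^N\big(\gamma-h_i(x;M)\big)_+,
\]
which is $1$-Lipschitz in $M$ for the operator norm. We say the algorithm \emph{succeeds} if $V(\sigma(W);W)\le\gamma r/20$.

\begin{proposition}\label{prop:lower}
Under \eqref{eq:standing}, the algorithm succeeds with probability at most $e^{-\gamma^{26}N}$.
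\end{proposition}

\subsection{Preliminary Estimates}

Let $\Phi$ be the standard normal distribution function, and put $q=\Phi(-b_0-2)/2$. Call a symmetric matrix $M$ \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item\label{r:op} $\|M\|_\op\le3$.
\item\label{r:sparse} $|\la x_I,My_J\ra|\le\frac\gamma{100}\max(|I|,rN)$ for all $x,y\in\Sigma_N$ and all $I,J\subseteq[N]$ with $|J|\le30rN$.
\item\label{r:one} At least $qN$ coordinates of $M\one$ are less than $-b_0-1$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
A GOE matrix is regular with probability at least $1-e^{-\gamma^9N}$.
\end{lemma}

\begin{proof}
Property \ref{r:op} is classical. The vector $M\one$ is distributed as a standard Gaussian vector plus an independent $\mathcal N(0,1/N)$ multiple of $\one$. So \ref{r:one} holds with probability $1-e^{-\Omega(N)}$ by Hoeffding's inequality.

For \ref{r:sparse}, fix the value of $|I|$ and let $n=\max(|I|,rN)$. There are at most $e^{O(n\log(1/r))}$ pairs $(x_I,y_J)$. Each inner product is a centered Gaussian of variance at most $60rn$, so it violates the bound with probability at most $2e^{-\Omega(\gamma^2n/r)}$. For small $c_*$ the union bound is at most $e^{-rN}$. Now sum over $|I|$.
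\end{proof}

Call $\sigma$ \emph{good} for $M$ if $V(\sigma;M)\le\gamma r/10$. If the algorithm succeeds and \eqref{eq:close} holds, then its output is good for $G$. A good $\sigma$ satisfies
\begin{equation}\label{eq:good}
\sum_{i\in I}h_i(\sigma;M)\ge\gamma|I|-\gamma rN/10\qquad\text{for all }I\subseteq[N].
\end{equation}
Call $x$ \emph{firm} for $M$ if $\sum_{i\in I}h_i(x;M)\ge\gamma|I|/2$ whenever $|I|\ge20rN$. We omit $M$ from the notation when it is clear.

\begin{lemma}\label{lem:well}
Let $M$ be regular and let $\sigma$ be good.
\begin{enumerate}[label=(\alph*)]
\item\label{w:a} If $r\le d(x,\sigma)\le30r$, then $H(x)\le H(\sigma)-\gamma rN$. Consequently, two good points within distance $30r$ are within distance $r$.
\item\label{w:b} If $d(x,\sigma)\le30r$ and $H(x)>H(\sigma)-\gamma rN$, then $x$ is firm.
\item\label{w:c} Every firm $x$ satisfies $d(x,\one)\ge q/80$.
\end{enumerate}
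\end{lemma}

\begin{proof}
Let $J$ be the set where $x$ and $\sigma$ differ. In case \ref{w:a}, equations \eqref{eq:flip} and \eqref{eq:good} with \ref{r:sparse} give
\[
H(\sigma)-H(x)\ge2\gamma|J|-\gamma rN/5-\gamma|J|/50\ge\gamma rN.
\]
Two good points at a distance in $[r,30r]$ would each have higher energy than the other, which is impossible.

In case \ref{w:b}, we have $|J|<rN$ by \ref{w:a}. Then \eqref{eq:flip} and \ref{r:sparse} give $\sum_{i\in J}h_i(\sigma)\le0.51\gamma rN$. Applying \eqref{eq:good} to $J\setminus I$, we get $\sum_{i\in I\cap J}h_i(\sigma)\le\gamma rN$ for every $I$. Since $x=\sigma-2\sigma_J$, for $|I|\ge20rN$ we obtain
\begin{align*}
\sum_{i\in I}h_i(x)&=\sum_{i\in I}h_i(\sigma)-2\sum_{i\in I\cap J}h_i(\sigma)-2\la x_I,M\sigma_J\ra\\
&\ge\gamma|I|-2.1\gamma rN-\gamma|I|/50\ \ge\ \gamma|I|/2.
\end{align*}

For \ref{w:c}, suppose $\delta=d(x,\one)<q/80$. By \ref{r:op}, $\|M(x-\one)\|^2\le36\delta N$. So all but $37\delta N\le qN/2$ coordinates have both $x_i=1$ and $|(M(x-\one))_i|<1$. By \ref{r:one}, at least $qN/2\ge20rN$ coordinates then have $h_i(x)<0$. Thus $x$ is not firm.
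\end{proof}

We next replace a good point by a sample from the nearby Gibbs measure of $G$. Define
\[
Z(x)=\sum_{z\in B(x,4r)}e^{\beta H(z;G)},\qquad R(\sigma,x)=1_{\{d(\sigma,x)\le2r\}}\,\frac{e^{\beta H(x;G)}}{Z(x)}.
\]
The normalization depends on $x$ rather than $\sigma$. This is what makes the formula \eqref{eq:pi} below factor.

\begin{lemma}\label{lem:kernel}
We always have $\sum_xR(\sigma,x)\le1$. If $G$ is regular and $\sigma$ is good for $G$, then
\[
\sum_{x\in B(\sigma,r)}R(\sigma,x)\ge\frac12,\qquad\sum_{x\text{ not firm}}R(\sigma,x)\le e^{-rN}.
\]
\end{lemma}

\begin{proof}
For $x\in B(\sigma,2r)$ we have $B(\sigma,2r)\subseteq B(x,4r)$, which gives the first claim.

Next, $|B(\sigma,5r)|\le r^{-5rN}=e^{\beta\gamma rN}$. By Lemma~\ref{lem:well}\ref{w:a}, the points of $B(\sigma,5r)\setminus B(\sigma,r)$ have total Gibbs weight at most $e^{\beta H(\sigma)}$. Hence $Z(x)\le2\sum_{z\in B(\sigma,r)}e^{\beta H(z)}$ for $x\in B(\sigma,r)$, which gives the second claim.

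Finally, if $x\in B(\sigma,2r)$ is not firm, then Lemma~\ref{lem:well}\ref{w:b} gives $R(\sigma,x)\le e^{-\beta\gamma rN}=r^{5rN}$. There are at most $r^{-4rN}$ such points.
\end{proof}

\subsection{Main Argument}

For a node $K$, define a sub-probability measure on $\Sigma_N$, depending on $G$, by
\[
\nu_K(\mathcal A)=\P[\text{the algorithm succeeds and }\sigma(W)\in\mathcal A\mid G,\ W\in K].
\]
Put
\begin{equation}\label{eq:pi}
u_K(x)=\nu_K(B(x,2r)),\qquad\pi_K(x)=\sum_\sigma\nu_K(\sigma)R(\sigma,x)=u_K(x)\,\frac{e^{\beta H(x;G)}}{Z(x)}.
\end{equation}
Then $\pi_K$ is also a sub-probability measure. Observe that $u_K(x)=\ell_E/\ell_K$ for a set $E\subseteq K$ that does not depend on $G$. If $E$ is null then $u_K(x)\equiv0$, and we omit $x$ from the sums below. Otherwise Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:gradu}
\tfrac2N\,\|\nabla\log u_K(x)\|_F\le\sqrt{\tfrac{4L}N\log(1/u_K(x))}.
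\end{equation}

The key lemma says that two distant likely clusters are rarely mapped to nearby points by $S_K$. It also says that no cluster is likely at the root. Define
\[
\Lambda_K(x,y)=\log\frac1{u_K(x)}+\log\frac1{u_K(y)}+\|S_K(G)(x-y)\|^2\ge0.
\]

\begin{lemma}\label{lem:key}
For each $0\le t\le T$, both of the following quantities are at most $e^{-\gamma^{24}N}$:
\[
\cZ_t=\E\sum_{d(x,y)\ge20r}\pi_{K_t}(x)\pi_{K_t}(y)\,e^{-\Lambda_{K_t}(x,y)},\qquad\cZ_*=\E\sum_x\pi_{K_0}(x)\,u_{K_0}(x).
\]
\end{lemma}

\begin{proof}
Let $Q$ be the measure on tuples $(G,K,x,y)$, with $K$ a node at depth $t$ and $d(x,y)\ge20r$, that has density $\ell_K\pi_K(x)\pi_K(y)$ with respect to the law of $G$. Its total mass is at most $1$, and $\cZ_t=\int e^{-\Lambda}dQ$. We may assume $\cZ_t>0$.

\emph{Step 1: integration by parts.} Fix $(K,x,y)$. Put $D=x-y$, $\delta=d(x,y)$ and $A=DD^\top$, so that $\|D\|\le2\sqrt N$ and $\|A\|_F\le4N$. Consider
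\[
w(G)=\ell_K\,\pi_K(x)\pi_K(y)\,e^{-\Lambda}=\ell_K\cdot u_K(x)^2u_K(y)^2\cdot e^{-\|S_KD\|^2}\cdot\frac{e^{\beta H(x)}}{Z(x)}\frac{e^{\beta H(y)}}{Z(y)}.
\]
We bound the contribution of each of the four factors to $\frac2N|\partial_A\log w|$.
\begin{itemize}
\item The first contributes $|\la D,S_KD\ra|\le2\sqrt{N\Lambda}$.
\item By \eqref{eq:gradu}, the second contributes at most $4\cdot4N\sqrt{4L\Lambda/N}=32\sqrt{LN\Lambda}$.
\item Since $S_K$ is $L$-Lipschitz, the third contributes at most $\frac4N\|S_KD\|\cdot L\|A\|_F\|D\|\le32L\sqrt{N\Lambda}$.
\item We have $\partial_AH(z)=\frac12\la D,z\ra^2$. For $z\in B(x,4r)$, we have $|\la D,x-z\ra|\le16rN$ and $|\la D,x+z\ra|\le4\delta N$. The same holds for $y$. So the fourth contributes at most $128\beta r\delta N\le\gamma\delta N$.
\end{itemize}
As $w\le e^{-\Lambda}$, these estimates also show that $\partial_Aw$ is bounded. Apply \eqref{eq:ibp} and sum over $(K,x,y)$ to get
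\begin{equation}\label{eq:afteribp}
\int\big(\la D,GD\ra-\gamma\delta N\big)e^{-\Lambda}dQ\le66L\int\sqrt{N\Lambda}\,e^{-\Lambda}dQ\le66L\,\cZ_t\sqrt{N\log(1/\cZ_t)}.
\end{equation}
The last step is Jensen's inequality for the probability measure $e^{-\Lambda}Q/\cZ_t$. Under this measure $e^\Lambda$ has mean at most $1/\cZ_t$.

\emph{Step 2: the gap.} Let $I$ be the set where $x$ and $y$ differ. If both points are firm for $G$, then
\[
\la D,GD\ra=2\sum_{i\in I}\big(h_i(x;G)+h_i(y;G)\big)\ge2\gamma\delta N.
\]
In this case the bracket in \eqref{eq:afteribp} is at least $20\gamma rN$.

The measure $Q$ is dominated by the following experiment. Sample $(G,K_t)$, sample two conditionally independent copies of $W$, keep them if the algorithm succeeds on both, and apply $R$ to both outputs. By \eqref{eq:close} and Lemmas~\ref{lem:regular} and~\ref{lem:kernel}, the event that $G$ is irregular, or that $x$ or $y$ is not firm, has $Q$-measure at most $4e^{-\gamma^9N}$. On this event we bound the bracket below by $-(4\|G\|_\op+1)N$ and use Cauchy--Schwarz. Dividing \eqref{eq:afteribp} by $N$, we conclude that
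\begin{equation}\label{eq:Zineq}
20\gamma r\,\cZ_t\le O\big(e^{-\gamma^9N/2}\big)+66L\,\cZ_t\sqrt{\log(1/\cZ_t)/N}.
\end{equation}
If $\cZ_t>e^{-\gamma^{24}N}$, then dividing by $\cZ_t$ gives $20\gamma^{3.5}\le\gamma^4+66\gamma^4$. This is false for small $\gamma$.

\emph{Step 3: the root.} Now let $Q$ have density $\pi_{K_0}(x)$, and let $e^{-\Lambda}=u_{K_0}(x)$ and $w=\pi_{K_0}(x)u_{K_0}(x)$. Take $D=x-\one$ and $A=\frac12(Dx^\top+xD^\top)$, so that $\|A\|_F\le2N$.

The factor $u_{K_0}(x)^2$ contributes at most $8\sqrt{LN\Lambda}$ to $\frac2N|\partial_A\log w|$. We have $\partial_AH(z)=\frac12\la D,z\ra\la x,z\ra$, and for $z\in B(x,4r)$,
\[
\big|\la D,x\ra\la x,x\ra-\la D,z\ra\la x,z\ra\big|\le16rN\cdot N+2N\cdot8rN.
\]
So the Gibbs factor contributes at most $32\beta rN\le\gamma qN/160$, provided $c_*$ is small in terms of $q$.

On the other hand, suppose $G$ is regular and $x$ is firm. The set $I=\{i:x_i=-1\}$ has size at least $qN/80\ge20rN$ by Lemma~\ref{lem:well}\ref{w:c}. As $b\ge0$,
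\[
\la A,G\ra=2\sum_{i\in I}\big(h_i(x;G)+b\big)\ge\gamma qN/80.
\]
Since $q/160\ge20r$, the argument of Steps 1 and 2 gives \eqref{eq:Zineq} for $\cZ_*$, and hence the same bound.
\end{proof}

We deduce that the output's cluster is unlikely to have intermediate conditional probability. Let $\mathcal X(G,K)$ be the set of $\sigma$ that are good for $G$ and satisfy
\[
e^{-\theta N}\le\nu_K(B(\sigma,r))\le e^{-\theta N/2}.
\]

\begin{lemma}\label{lem:window}
Fix $t$. With probability at least $1-2e^{-\theta N/10}$, the following do not all hold: the algorithm succeeds, $G$ is regular, $\ell_{K_t}(G)\ge e^{-2\kappa N^2}$, and $\sigma(W)\in\mathcal X(G,K_t)$.
\end{lemma}

\begin{proof}
Call $(G,K)$ \emph{crowded} if $G$ is regular, $\ell_K(G)\ge e^{-2\kappa N^2}$, and $\nu_K(\mathcal X(G,K))\ge e^{-\theta N/10}$. By the definition of $\nu_K$, it suffices to show that $(G,K_t)$ is crowded with probability at most $e^{-\theta N/10}$. Fix a crowded pair and write $S=S_K(G)$.

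Lemma~\ref{lem:smooth} gives $\|S\|_F^2\le8L\kappa N=8\gamma^{51}N$. Also $\int\max_{x\in\Sigma_N}\la\xi,Sx\ra\,\Gamma(d\xi)\le\sqrt N\|S\|_F$. By \ref{f:sud}, a maximal $\frac12\sqrt{\theta N}$-separated subset of $S\Sigma_N$ has at most $e^{O(\gamma^{26}N)}\le e^{\theta N/10}$ points. So we can partition $\Sigma_N$ into at most $e^{\theta N/10}$ classes such that $\|S(x-y)\|^2\le\theta N$ within each class.

Consider the measure on pairs
\[
\mathfrak m(\sigma,x)=1_{\{\sigma\in\mathcal X(G,K),\ d(\sigma,x)\le r\}}\,\nu_K(\sigma)R(\sigma,x).
\]
Its marginals are at most $\nu_K$ and $\pi_K$. Its mass is at least $\frac12e^{-\theta N/10}$ by Lemma~\ref{lem:kernel}. On its support, $u_K(x)\ge\nu_K(B(\sigma,r))\ge e^{-\theta N}$.

Now consider $((\sigma,x),(\sigma',y))$ under $\mathfrak m\otimes\mathfrak m$. By Cauchy--Schwarz, the event that $x$ and $y$ lie in the same class has mass at least $\frac14e^{-3\theta N/10}$. If $d(x,y)<20r$, then $d(\sigma,\sigma')\le22r$, and so $d(\sigma,\sigma')\le r$ by Lemma~\ref{lem:well}\ref{w:a}. This event has mass at most $e^{-\theta N/2}$ by the definition of $\mathcal X$.

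Therefore the pairs in the same class with $d(x,y)\ge20r$ have mass at least $e^{-\theta N}$. They satisfy $\Lambda_K(x,y)\le3\theta N$. So the sum inside the expectation defining $\cZ_t$ is at least $e^{-4\theta N}$ whenever $(G,K_t)$ is crowded. By Lemma~\ref{lem:key} and Markov's inequality, this has probability at most $e^{4\theta N-\gamma^{24}N}\le e^{-\theta N/10}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $p_t=\nu_{K_t}(B(\sigma(W),r))$. Let $\mathcal E$ be the event that the algorithm succeeds, $G$ is regular, \eqref{eq:close} holds, and
\begin{equation}\label{eq:typical}
\ell_{K_T}(G)\ge e^{-2\kappa N^2},\qquad\min_{1\le t\le T}\frac{\ell_{K_t}(G)}{\ell_{K_{t-1}}(G)}\ge e^{-\theta N/2},\qquad p_T\ge e^{-\theta N}.
\end{equation}
Given $G$, the algorithm visits a node $K$ with probability $\ell_K(G)$. So the first two conditions in \eqref{eq:typical} fail with probability at most $\Delta^Te^{-2\kappa N^2}$ and $T\Delta e^{-\theta N/2}$ respectively. The leaf determines the output, so $p_T$ is the conditional probability of success given $(G,K_T)$. Thus success with $p_T<e^{-\theta N}$ has probability at most $e^{-\theta N}$. Altogether,
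\[
\P[\text{success}]\le\P[\mathcal E]+e^{-\theta N/4}.
\]

On $\mathcal E$, let $t$ be the first time that $p_t\ge e^{-\theta N}$. Suppose first that $t=0$. By Lemma~\ref{lem:kernel}, for regular $G$,
\[
\sum_x\pi_{K_0}(x)u_{K_0}(x)\ge\tfrac12e^{-\theta N}\,\nu_{K_0}\big(\{\sigma\text{ good for }G:\ \nu_{K_0}(B(\sigma,r))\ge e^{-\theta N}\}\big).
\]
Taking expectations shows that this case has probability at most $2e^{\theta N}\cZ_*\le e^{-\theta N}$.

Suppose next that $t\ge1$. Since $K_t\subseteq K_{t-1}$, we have $\ell_{K_t}p_t\le\ell_{K_{t-1}}p_{t-1}$. Then \eqref{eq:typical} gives $p_t\le e^{\theta N/2}p_{t-1}\le e^{-\theta N/2}$, so $\sigma(W)\in\mathcal X(G,K_t)$. By Lemma~\ref{lem:window} and a union bound over $t$, this case has probability at most $2Te^{-\theta N/10}$. The sum of all these bounds is at most $e^{-\gamma^{26}N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}\ref{it:lower}}

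Consider an algorithm satisfying the hypotheses of Theorem~\ref{thm:main}, with $3\gamma$ in the role of $\gamma$. Let $\sigma$ be its output. With $N$ further binary queries, find $J=\{i:h_i(\sigma;W)<0\}$, and output the point $\sigma'$ obtained by flipping $J$. The new algorithm satisfies \eqref{eq:standing}, because $2(3\gamma)^{60}\le\gamma^{59}$ and $\gamma\ge N^{-1/99}$ for small $\gamma_0$.

Suppose that $W$ is regular, \eqref{eq:close} holds, and $F_\sigma(3\gamma)\le r/100$. Then at most $rN/100$ coordinates have $h_i(\sigma;W)\le2\gamma$, and in particular $|J|\le rN$. We have $h_i(\sigma';W)=|h_i(\sigma;W)|-2\sigma_i'(W\sigma_J)_i$. With $I=\{i:h_i(\sigma';W)<\gamma\}$, property \ref{r:sparse} gives
\begin{align*}
N\,V(\sigma';W)&=\sum_{i\in I}\big(\gamma-|h_i(\sigma;W)|\big)+2\la\sigma'_I,W\sigma_J\ra\\
&\le\frac{2\gamma rN}{100}-\gamma|I|+\frac\gamma{50}\max(|I|,rN)\ \le\ \frac{\gamma rN}{20}.
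\end{align*}
So the new algorithm succeeds. By Proposition~\ref{prop:lower},
\[
\P[F_\sigma(3\gamma)\le r/100]\le e^{-\gamma^{26}N}+2e^{-\gamma^9N}\le\tfrac12e^{-(3\gamma)^{30}N}.
\]
Renaming $3\gamma$ as $\gamma$ proves part~\ref{it:lower}, with half of the allowed failure probability.\qed

\section{Convex Queries Do Not Find Optima with Many Soft Spins}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}\ref{it:upper}. The hypotheses of that theorem imply \eqref{eq:standing} with the same $\gamma$.

\subsection{Concentration of Conditional Laws}

We need a group of coordinates to remain nearly Gaussian after conditioning on all the others, with exponentially small failure probability.

\begin{lemma}\label{lem:cond}
Let $(X,Z)$ have density proportional to $e^{-\Psi(x,z)}$ with respect to the product of a nondegenerate Gaussian measure in $x$ and the standard Gaussian measure $\Gamma$ in $z$. Assume that $\Psi\ge0$ is smooth and convex with bounded Hessian, and that $\E\|\nabla_z\Psi(X,Z)\|^2\le\mathcal I$ for some $\mathcal I>0$. If $f(x,z)$ is $1$-Lipschitz in $z$, then for all $s>0$,
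\[
\P\Big[\Big|f(X,Z)-\int f(X,z)\,\Gamma(dz)\Big|>\sqrt{2\mathcal I}+2s\Big]\le4e^{-s^2/4}.
\]
\end{lemma}

\begin{proof}
Let $\nu_x$ be the law of $Z$ given $X=x$, and let $p(x)=\int e^{-\Psi(x,z)}\Gamma(dz)$. By the Gibbs variational principle,
\[
\log p(x)=\max_\nu\Big\{-\int\Psi(x,z)\,\nu(dz)-\KL(\nu|\Gamma)\Big\},
\]
and the maximum is attained at $\nu_x$. At the point $(x+x')/2$, test this formula with the midpoint measure of $\nu_x$ and $\nu_{x'}$ from \ref{f:mc}. The convexity of $\Psi$ then gives
\begin{equation}\label{eq:mid}
p\Big(\frac{x+x'}2\Big)^2\ge p(x)\,p(x')\exp\big(\Wass(\nu_x,\nu_{x'})^2/4\big).
\end{equation}
The Lebesgue density $\tilde p$ of $X$ is $p$ times a log-concave function, so it also satisfies \eqref{eq:mid}.

Let $\omega(x)=\Wass(\nu_x,\Gamma)$, and define $E_0=\{\omega\le\sqrt{2\mathcal I}\}$ and $E_1=\{\omega\ge\sqrt{2\mathcal I}+s\}$. By \ref{f:tal} we have $\E\,\omega(X)^2\le\mathcal I$, so $\P[X\in E_0]\ge1/2$. For $x\in E_0$ and $x'\in E_1$, the triangle inequality gives $\Wass(\nu_x,\nu_{x'})\ge s$. Apply \ref{f:pl} to the functions $e^{s^2/4}\tilde p1_{E_0}$, $\tilde p1_{E_1}$ and $\tilde p$. This yields $\P[X\in E_1]\le2e^{-s^2/4}$.

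Finally, the means of $f(x,\cdot)$ under $\nu_x$ and $\Gamma$ differ by at most $\omega(x)$. We conclude by applying \ref{f:conc} to $\nu_x$.
\end{proof}

\subsection{Main Argument}

For a node $K$, let $\mu_K$ be the law of $G$ given $W\in K$. It has density $\ell_K/\P[W\in K]$ with respect to the GOE. Define the deterministic positive semidefinite matrix
\[
\mathcal D_K=\int S_K(G)^2\,\mu_K(dG),
\]
and let $U_K\subseteq\R^N$ be the span of its eigenvectors with eigenvalue larger than $\gamma^2$. At the root, $U_{K_0}=\{0\}$.

Call $K$ \emph{large} if $\P[W\in K]\ge e^{-2\kappa N^2}$. The leaf $K_T$, and hence every $K_t$, is large with probability at least $1-e^{-\kappa N^2}$. Nonnegativity of relative entropy gives $\int\log\ell_K\,d\mu_K\ge\log\P[W\in K]$. So for a large node, Lemma~\ref{lem:smooth} implies
\begin{equation}\label{eq:dim}
\mathrm{tr}\,\mathcal D_K\le2L\int\psi_K\,d\mu_K\le8L\kappa N,\qquad\dim U_K\le8\gamma^{49}N.
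\end{equation}

Fix a scale $g\in[\gamma,1/4]$. For $a\in\R$ define
\[
\phi_a(y)=\min\{1,(a+1-y/g)_+\},\qquad f_a(y_1,\dots,y_N)=\Big(\sum_i\phi_a(y_i)^2\Big)^{1/2}.
\]
The function $f_a$ is $(1/g)$-Lipschitz, and $1_{\{y\le ag\}}\le\phi_a(y)\le1_{\{y\le(a+1)g\}}$.

\begin{lemma}\label{lem:fresh}
There are absolute constants $C_0,C_1$ with the following property. Let $K$ be a large node, let $\sigma\in\Sigma_N$ satisfy $\dist(\sigma,U_K)\ge g\sqrt N$ in Euclidean distance, and let $s\ge g\sqrt N$. Then with $\mu_K$-probability at least $1-12e^{-s^2/4}$, the vector $h=(h_i(\sigma;G))_{i\le N}$ satisfies
\begin{equation}\label{eq:edge}
f_1(h)\le C_0f_{-2}(h)+\tfrac18f_3(h)+C_1s.
\end{equation}
\end{lemma}

\begin{proof}
Since $\dim U_K^\perp\ge2$, there is a unit vector $v\perp U_K$ with $\la v,\sigma\ra=g\sqrt N$. Let $\mathcal V=\{v,\sigma\}^\perp$, which has dimension $N-2$. Decompose $G$ orthogonally as
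\[
G=X+\frac{Zv^\top+vZ^\top}{\sqrt N},\qquad Z\in\mathcal V.
\]
Under the GOE, $Z$ is a standard Gaussian vector in $\mathcal V$, independent of $X$. Under $\mu_K$, the pair $(X,Z)$ has the form in Lemma~\ref{lem:cond} with $\Psi=\frac N2\psi_K$. The gradient $\nabla_z\Psi$ is the projection of $\sqrt N\,S_Kv$ onto $\mathcal V$. Hence
\[
\int\|\nabla_z\Psi\|^2d\mu_K\le N\la v,\mathcal D_Kv\ra\le\gamma^2N.
\]

We have $G\sigma=X\sigma+gZ$. Thus $h_i=y_i+g\sigma_iZ_i$, where $y_i=h_i(\sigma;X)$. In particular $f_a(h)$ is $1$-Lipschitz in $Z$. With $\xi\sim\mathcal N(0,1)$, put
\[
m_a(X)=\Big(\sum_i\E_\xi\,\phi_a(y_i+g\xi)^2\Big)^{1/2}.
\]
The Gaussian average of $f_a(h)$ over $Z\in\mathcal V$ is within $3$ of $m_a(X)$. Indeed, replacing $Z$ by a standard Gaussian vector in $\R^N$ changes this average by at most $\sqrt2$. Passing from the mean to the root mean square then changes it by at most $1$, by \ref{f:conc}. So Lemma~\ref{lem:cond} shows that with probability at least $1-12e^{-s^2/4}$,
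\[
|f_a(h)-m_a(X)|\le\gamma\sqrt{2N}+2s+3\le5s\qquad\text{for }a\in\{-2,1,3\}.
\]

It remains to compare the numbers $m_a$. Since $\Phi(z)/\Phi(z+1)\to0$ as $z\to-\infty$, there is an absolute constant $C_0$ such that
\[
\Phi(z)\le C_0^2\,\Phi(z-4)+\tfrac1{64}\Phi(z+1)\qquad\text{for all }z\in\R.
\]
Also $\Phi(a-y_i/g)\le\E_\xi\phi_a(y_i+g\xi)^2\le\Phi(a+1-y_i/g)$. Taking $z=2-y_i/g$ and summing over $i$ gives $m_1^2\le C_0^2m_{-2}^2+m_3^2/64$. Hence $m_1\le C_0m_{-2}+m_3/8$, and \eqref{eq:edge} follows.
\end{proof}

\begin{proposition}\label{prop:upper}
There is an absolute constant $C_2$ such that for each $g\in[\gamma,1/4]$, with probability at least $1-e^{-\gamma^{10}N}$, the output $\sigma$ satisfies
\begin{equation}\label{eq:recursion}
\sqrt{F_\sigma(g)}\le C_0\sqrt{F_\sigma(-g)}+\tfrac18\sqrt{F_\sigma(4g)}+C_2\,g\sqrt{\log(1/g)}.
\end{equation}
\end{proposition}

\begin{proof}
We attach a deterministic list $\mathcal L_K\subseteq\Sigma_N$ to each node $K$. For a leaf, it consists of the label. For an internal node, it consists of all $\sigma$ such that $\dist(\sigma,U_{K'})<g\sqrt N$ for some large child $K'$.

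These lists are short. The ball of radius $\sqrt N$ in $U_{K'}$ has a $g\sqrt N$-net with at most $(3/g)^{\dim U_{K'}}$ points. Each $\sigma$ above is within distance $2g\sqrt N$ of a net point, so it differs from the sign vector of that point in at most $4g^2N$ coordinates. By \eqref{eq:standing} and \eqref{eq:dim},
\[
|\mathcal L_K|\le\Delta\,(3/g)^{8\gamma^{49}N}\big(e/4g^2\big)^{4g^2N}\le\exp\big(C_3\,g^2\log(1/g)N\big)
\]
for an absolute constant $C_3$.

Choose $s$ by $s^2/4=(C_3+1)g^2\log(1/g)N$. Call $G$ \emph{bad} for a large node $K$ if \eqref{eq:edge} fails for some $\sigma\in\mathcal L_K$ with $\dist(\sigma,U_K)\ge g\sqrt N$. By Lemma~\ref{lem:fresh} and a union bound, this has $\mu_K$-probability at most $12e^{-\gamma^2N}$. The nodes at each depth are disjoint. So the probability that $G$ is bad for some large $K_t$ is at most $12(T+1)e^{-\gamma^2N}$.

Assume that this does not happen, that $K_T$ is large, and that \eqref{eq:close} holds. Together these have probability at least $1-e^{-\gamma^{10}N}$. Let $\sigma$ be the output, and let $t$ be the last time with $\dist(\sigma,U_{K_t})\ge g\sqrt N$. Such a time exists because $U_{K_0}=\{0\}$. Whether or not $t=T$, we have $\sigma\in\mathcal L_{K_t}$. So \eqref{eq:edge} holds for $\sigma$.

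By \eqref{eq:close}, the vector $\lambda=(\lambda_i(\sigma))_{i\le N}$ is within distance $7\rho\sqrt N\le g^2\sqrt N$ of $(h_i(\sigma;G))_{i\le N}$. Passing to $\lambda$ therefore changes each $f_a$ by at most $g\sqrt N$. Finally $NF_\sigma(ag)\le f_a(\lambda)^2\le NF_\sigma((a+1)g)$, which gives \eqref{eq:recursion}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}\ref{it:upper}}

Let $n$ be the least integer with $4^n\gamma>1/4$. Apply Proposition~\ref{prop:upper} at the scales $g=4^j\gamma$ for $0\le j<n$. The total failure probability is at most $ne^{-\gamma^{10}N}\le\frac12e^{-\gamma^{30}N}$. We iterate \eqref{eq:recursion}, using $F_\sigma(-g)\le F_\sigma(-\gamma)$ and $F_\sigma\le1$:
\[
\sqrt{F_\sigma(\gamma)}\le\sum_{j=0}^{n-1}8^{-j}\Big(C_0\sqrt{F_\sigma(-\gamma)}+C_24^j\gamma\sqrt{\log(1/\gamma)}\Big)+8^{-n}.
\]
Both series are geometric, and $8^{-n}\le4\gamma$. Squaring proves part~\ref{it:upper} and completes the proof of Theorem~\ref{thm:main}.\qed

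\section{Application to Zero Temperature Dynamics}

The gain of any move from a given state is an affine function of $W$. This lets us find each move with a single convex query.

\begin{proof}[Proof of Theorem~\ref{thm:quench}]
Fix $j\le m$. We describe a convex query algorithm that computes $\sigma^{(j)}$. Suppose the current state is $x$ and the current field is $b_l$. The next query asks for the first index $l'\in[l,j]$ at which $x$ has an eligible spin, together with the spin $i$ that the dynamics flips there. It may also report that no such index exists. There are at most $mN+1$ answers. For Glauber dynamics, we take $i$ to be the first eligible spin in a fresh uniformly random order, which is part of the seed.

The answer $(l',i)$ says three things:
\begin{itemize}
\item all gains in the fields $b_l,\dots,b_{l'-1}$ are at most $\tau$;
\item the gain of $i$ in the field $b_{l'}$ exceeds $\tau$;
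\item in that field, all spins earlier in the order have gain at most $\tau$ (Glauber and sequential), or $i$ has the largest gain, with ties broken by index (greedy).
\end{itemize}
Each condition is a system of affine inequalities in $W$. So is the condition that no index $l'$ exists. Hence all nodes are convex, and $\log\Delta=O(\log N)$.

On the event $\|W\|_\op\le3$, we have $|H_N|\le(3/2+b_0)N$ in every field. The changes of field alter the energy by at most $4b_0N$ in total. So for $\tau>0$ there are at most $(3+6b_0)N/\tau$ flips. We stop the algorithm after $T=\lceil(3+6b_0)N^{2-\eps}\rceil+1$ queries and output the current state. If $\tau\ge N^{-1+\eps}$, the output equals $\sigma^{(j)}$ with probability $1-e^{-\Omega(N)}$. If $\tau=0$, it equals $\sigma^{(j)}$ whenever there are at most $N^{2-\eps}$ flips.

For $\gamma\ge N^{-\eps/100}$ we have $\gamma^{60}\ge N^{-0.6\eps}$, so Theorem~\ref{thm:main} applies for large $N$. Its failure probability is at most $e^{-N^{0.7}}$. The final state has $\lambda_i\ge-\tau/2>-\gamma$ for all $i$, so $F_{\sigma^{(j)}}(-\gamma)=0$ and \eqref{eq:pseudogap} follows. Take a union bound over $j$ and over the $O(\log N)$ values $\gamma=2^nN^{-\eps/100}\le\gamma_0$. Since $F_\sigma$ is monotone, \eqref{eq:pseudogap} extends to all intermediate $\gamma$ after adjusting $c$, $C$ and $\gamma_0$.
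\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kflip}]
As above, each move is one convex query, now with $\log\Delta=O(k\log(eN/k))=o(N)$. On the event $\|W\|_\op\le3$, there are $T=O(N/\tau)$ moves. The assumption on $\tau$ gives $T\log\Delta=o(N^2)$. Single flips are among the allowed moves, so the final state has $\lambda_i\ge-\tau/2$ for all $i$. The result follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
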